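\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Time series motifs of fractional processes:\\ Gaussian fluctuations below the random-walk threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how time series motif counts, and all other neighbourhood statistics of the horizontal visibility graph with polynomial growth, fluctuate under long memory. The series considered are fractionally integrated linear processes with memory parameter $-1<d<1$, observed directly, with noise, or as the log-volatility of returns. We assume an invertible filter with quadratically decaying coefficients, a positive innovation density, and finite moments of all orders for the innovations, their score and the logarithm of the noise factor. Every such statistic then obeys a functional central limit theorem at the rate $\sqrt T$. This covers fractional Gaussian noises with any Hurst exponent. The threshold $d=1$ is sharp: for fractional Brownian motion the conclusion holds if and only if $H<1/2$. We identify exactly the combinations of motif counts whose limiting variance vanishes, and find that the triadic profile has three fluctuating directions. We also show that the profiles of all sizes determine, up to its marginal distribution, the law of any stationary ergodic series with no ties and finite motif densities. The results give tests of time irreversibility and of equality in law whose asymptotic level does not depend on $d$.
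\end{abstract}

\section{Introduction}

Mapping a time series to a network is a standard way to look for structure in data. Visibility graphs \cite{VG} and horizontal visibility graphs (HVGs) \cite{HVG} are among the most popular mappings. Their statistics are used to estimate Hurst exponents \cite{XZ,Manshour}, to classify dynamics \cite{IL,Tetradic} and to detect time irreversibility \cite{Irrev,Donges,LF}. The analytic results of this literature concern mean values, mostly for independent or Markovian data \cite{HVG,IL,Lacasa14}.

Xie, Han and Zhou \cite{XHZ} introduced time series motifs, which are time-ordered paths of the HVG labelled by the ranks of their data points. They derived the triadic profile of white noise and simulated it for fractional Gaussian noises. They then compared the distributions of motif frequencies in physiological and financial records, and proposed motifs as a tool for classification and for testing irreversibility (see also Ref.~\cite{XHZ2}). Both uses raise two questions. Which processes can motifs tell apart? How large a difference between two profiles can arise by chance? The second question is delicate because heartbeat intervals and volatilities have long memory. For fractional Gaussian noise the sample mean loses the rate $\sqrt T$ when $H>1/2$, and the sample variance ceases to be asymptotically Gaussian when $H>3/4$ \cite{Taqqu}.

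Three groups of limit theorems come close. For independent data the HVG is encoded by a random binary search tree, whose additive functionals are well understood \cite{HN,HJ}. For persistence diagrams, which are linked to HVGs through merge trees \cite{Stephen}, Thomas proved a central limit theorem under summable $\rho$-mixing and a further summability condition \cite{Thomas}. For ordinal patterns of consecutive points, limit theorems are known for Gaussian processes \cite{SK,Betken1} and for series with linear increments \cite{Betken2}, and symmetry tests are available \cite{Betken3}. These results do not cover motif counts under long memory. A point can belong to arbitrarily many motifs, the distance over which it looks has infinite mean even in white noise, and fractional Gaussian noise with $H>1/2$ is not strongly mixing.

In this paper, we answer both questions. The main result, Theorem~\ref{clt}, is a functional central limit theorem for all visibility statistics of a class of fractional series with $-1<d<1$, Gaussian or not, under the regularity assumptions (A1)--(A3) below. To our knowledge it is the first such theorem for HVG degree distributions or motif counts under long memory. Theorem~\ref{var} decides when the variance of a combination of motif counts is positive, and Theorem~\ref{sharp} shows that the Gaussian law breaks down at the random walk. We begin with the more elementary Theorem~\ref{complete}, which answers the first question for ergodic series with no ties and finite motif densities, and we end with the resulting tests.

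\section{Constructing motifs and visibility statistics}

Let $x_1,\dots,x_T$ be distinct numbers. Two times are adjacent in the HVG if every value strictly between them is smaller than both of their values. Following Ref.~\cite{XHZ}, a \emph{motif} of size $s$ is a path $i_1<\dots<i_s$ in the HVG. Its type $\pi\in S_s$ is the list of ranks of $x_{i_1},\dots,x_{i_s}$. We write $N_\pi(T)$ for the number of motifs of type $\pi$. The frequencies $f_\pi=N_\pi/\sum_{\sigma\in S_s}N_\sigma$ form the \emph{profile} of size $s$. The triadic counts $N_1,\dots,N_6$ refer to the types
\[
(1,2,3),\quad(1,3,2),\quad(2,1,3),\quad(2,3,1),\quad(3,1,2),\quad(3,2,1).
\]
The type $\pi$ read backwards is denoted $\pi^*$.

Let $B_r(i)$ be the subgraph induced on the nodes within graph distance $r$ of $i$. We regard it as an abstract graph rooted at $i$, with its nodes ordered both by time and by value. A \emph{visibility statistic} is a sum
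\begin{equation}
F(T)=\sum_{i=1}^T\varphi\big(B_r(i)\big),\qquad |\varphi(B)|\le C|B|^k,
\end{equation}
with fixed $r$, $k$ and $\varphi$, where $|B|$ is the number of nodes. Examples are all the $N_\pi$, the number of nodes with given in- and out-degrees, sums of powers of degrees, the sum of the clustering coefficients, and the counts of connected subgraphs and of sequential motifs. The radius $r$ puts no bound on distances in time.

For an interval $I$ of times, $F(I)$ is the statistic of the corresponding sub-series. A \emph{left record} of $I$ is a point higher than all earlier points of $I$, and a \emph{right record} is a point higher than all later ones. Let $V_m$ be the largest number of records of one kind in a subinterval of $[1,m]$. Let $D_m$ be one plus the largest degree in the HVG of $x_1,\dots,x_m$.

Cut $I\subset[1,m]$ into consecutive intervals $I'$ and $I''$. Their HVGs are induced subgraphs of the HVG of $I$, and each lost edge joins a right record of $I'$ to a left record of $I''$. A ball can change only if its root is within distance $r$ of these at most $2V_m$ records. Every ball has at most $D_m^r$ nodes, so
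\begin{equation}\label{cut}
|F(I)-F(I')-F(I'')|\le C\,V_m D_m^{r(k+1)} .
\end{equation}
Here and below, constants may depend on the statistic and on the model, but not on the length of the series.

\section{Motif profiles of stationary time series}

For a stationary series $(x_t)_{t\in\mathbb Z}$, the \emph{density} $\mu_\pi$ is the expected number of motifs of type $\pi$ starting at time $0$. We call the series \emph{regular} if it is ergodic, almost surely has no ties, and has all densities finite. In that case $N_\pi(T)/T\to\mu_\pi$ almost surely and in mean. The ergodic theorem gives the upper bound directly, and gives the lower bound when applied to motifs of bounded duration.

The marginal distribution function $G$ of a regular series is continuous, since an atom would recur and produce ties. By ergodicity, every point has both an earlier and a later point above it. Hence exactly one increasing motif of each size starts at each point, and $\mu_{(1,\dots,s)}=1$. The limiting profiles therefore determine the densities.

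\subsection{Recovering the law from the profiles}

For $\sigma\in S_s$ and $A\subset\{1,\dots,s-1\}$, let $\mathcal E(\sigma,A)\subset S_{s+|A|}$ be the set of types obtained from $\sigma$ by inserting into each gap $k\in A$ one entry lower than both of its neighbours.

\begin{theorem}\label{complete}
For a regular series and any $\sigma\in S_s$,
\begin{equation}\label{inv}
\Prob\big((x_1,\dots,x_s)\text{ has ranks }\sigma\big)=\sum_{A}(-1)^{|A|}\sum_{\pi\in\mathcal E(\sigma,A)}\mu_\pi .
\end{equation}
Two regular series have the same limiting profiles of all sizes if and only if their uniformized versions $(G(x_t))_t$ have the same law. A regular series is time reversible if and only if $\mu_\pi=\mu_{\pi^*}$ for all $\pi$.
\end{theorem}

\begin{proof}
Take a motif $i_1<\dots<i_s$ of type $\sigma$. Let $n_k$ count the points between $i_k$ and $i_{k+1}$ that are adjacent to both and lower than both. The highest point of the gap is the only such point. So $n_k=1$ unless the gap is empty, and $\prod_k(1-n_k)$ is the indicator that the motif occupies consecutive times. Expand the product and sum over the motifs with $i_1=1$. The term indexed by $A$ counts exactly the motifs starting at $1$ with type in $\mathcal E(\sigma,A)$, because deleting from a motif an entry lower than both its neighbours leaves a motif. Taking expectations gives eq.~\eqref{inv}.

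The rest is a standard argument on ordinal patterns (cf.\ Refs.~\cite{BS,AKM}). By the ergodic Glivenko--Cantelli theorem, the rank of $x_t$ among $x_1,\dots,x_s$, divided by $s$, tends to $G(x_t)$ almost surely. The probabilities in eq.~\eqref{inv} thus determine the law of $(G(x_t))_t$. Conversely, $x_t=G^{-1}(G(x_t))$ almost surely, so that law determines the densities and, together with $G$, the law of the series. For the last claim, compare the series with its reversal, which has marginal $G$ and densities $\mu_{\pi^*}$.
\end{proof}

The HVG alone has no such property, since lowering the local minima of a series leaves the graph unchanged. With $s=2$ in eq.~\eqref{inv}, we also find that every regular series has
\[
\mu_1=\mu_6=1,\qquad \mu_3=\Prob(x_1>x_2),\qquad \mu_5=\Prob(x_1<x_2).
\]
In particular, a difference between $f_1$ and $f_6$ in such a series is a finite-size effect.

\subsection{Uncorrelated time series}

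Let the $x_t$ be independent and uniform on $[0,1]$, and put $v_k=1-x_{i_k}$. Summing the geometric series over the length of each gap gives
\[
\mu_\pi=\int\prod_{k=1}^{s-1}\frac{1}{\max(v_k,v_{k+1})}\,dv=\prod_{k=1}^s\frac1{\nu_k(\pi)} .
\]
The integral is over the part of $[0,1]^s$ where $1-v$ has ranks $\pi$, and $\nu_k(\pi)$ is the number of runs of consecutive positions formed by the $k$ largest entries of $\pi$. The second equality follows by integrating the coordinates in increasing order, the $k$th integrand being a power with exponent $\nu_k-1$. White noise is therefore regular. For $s=3$ we obtain $(1,1,\frac12,1,\frac12,1)$, which normalizes to the profile found in Ref.~\cite{XHZ}.

\section{Motif fluctuations of fractional time series}

We use three ingredients.
\begin{itemize}
\item[(A1)] The innovations $\varepsilon_t$ are i.i.d.\ and centred, with a positive, locally absolutely continuous density $\rho$. Both $\varepsilon_t$ and the score $\ell(\varepsilon_t)$, where $\ell=\rho'/\rho$, have finite moments of all orders.
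\item[(A2)] The filter $\psi(z)=1+\sum_{k\ge1}\psi_kz^k$ has real coefficients $\psi_k=O(k^{-2})$ and no zero in $|z|\le1$.
\item[(A3)] The factors $\eta_t$ are i.i.d., nonzero and independent of the innovations. They satisfy $\Prob(\eta_t>0)>0$, and $\log|\eta_t|$ has finite moments of all orders.
\end{itemize}
Gaussian, Laplace, logistic and centred Gumbel innovations satisfy (A1). For $-1<d<3/2$, set $Z_0=0$ and
\begin{equation}
Y_t=Z_t-Z_{t-1}=\sum_{k\ge0}b_k\varepsilon_{t-k},\qquad b(z)=\sum_{k\ge0}b_kz^k=(1-z)^{1-d}\psi(z).
\end{equation}
The power spectrum of $Z$ behaves like $|\lambda|^{-2d}$ at low frequencies. A \emph{fractional series} with parameter $d$ is
\begin{equation}
x_t=g\big(\eta_te^{Z_t}\big),
\end{equation}
where $g$ is any strictly increasing function. Ties have probability zero, and the ranks within an interval are functions of the pairs $(Y_t,\eta_t)$ of that interval. Adding a random constant to $Z$ does not alter them.

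Taking $\eta_t=1$ gives $Z$ itself and its increasing transformations. This includes the usual ARMA and ARFIMA models, and $1/f$ noise at $d=1/2$. Positive $\eta_t$ with $g=\log$ give additive observation noise. Gaussian $\eta_t$ give returns with long-memory or rough volatility and no leverage effect \cite{BCL,GJR}.

\begin{theorem}\label{clt}
Let $x$ be a fractional series with $-1<d<1$, and let $F$ be a finite vector of visibility statistics. There are a vector $\mu$ and a matrix $\Sigma$ such that
\[
\E F(T)=\mu T+O(T^h)\quad\text{for every }h>(d-\tfrac12)_+,\qquad \frac{\Cov F(T)}{T}\to\Sigma .
\]
Moreover, the process $T^{-1/2}\big(F(\lfloor uT\rfloor)-\mu uT\big)$, $0\le u\le1$, converges weakly in the Skorokhod space to a Brownian motion with covariance $\Sigma$.
\end{theorem}

We shall write $F$ as a sum of cutting errors over dyadic scales. Lemma~\ref{records} shows that an error at scale $m$ is much smaller than $\sqrt m$. Lemma~\ref{blocks} shows that errors of the same scale add up almost as independent ones do. The principle that small cutting errors lead to a Gaussian limit is familiar from binary search trees \cite{HN}, where the pieces are exactly independent.

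\subsection{Occurrence of records}

Put $U_t=Z_t+\log|\eta_t|$, and call the time $t$ \emph{positive} if $\eta_t>0$. Positive times are ranked by $U_t$ and lie above all other times. We say that an event holds \emph{with overwhelming probability} if its complement has probability $O(m^{-A})$ for every $A$.

\begin{lemma}\label{records}
Let $-1<d<3/2$ and $\delta>0$. The following hold with overwhelming probability.
\begin{itemize}
\item[(i)] In any subinterval of $[1,m]$, at most $m^\delta(1+a)$ positive records of one kind have their values $U_t$ in any one interval of length $a$.
\item[(ii)] $D_m\le m^\delta$.
\end{itemize}
Furthermore, $\|V_mD_m^k\|_p=O(m^h)$ for all finite $k,p\ge1$ and all $h>(d-\frac12)_+$.
\end{lemma}

\begin{proof}
As $\delta$ is arbitrary, it suffices to prove (i) and (ii) with a fixed multiple of $\delta$. Put $\theta=m^{-\delta}$ and $L=\lceil\log^2m\rceil$. H\"older's inequality gives, for every $p>1$,
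\[
\rho(y)=-\int_y^\infty\ell\rho\le\|\ell(\varepsilon_0)\|_p\,\Prob(\varepsilon_0>y)^{1-1/p}.
\]
Fix $A$, define $y^*$ by $\Prob(\varepsilon_0>y^*)=m^{-A-1}$, and take $p>(A+1)/\delta$. For large $m$ and every $y$,
\begin{equation}\label{hazard}
\Prob\big(y<\varepsilon_0\le\min(y+2\theta,y^*)\big)\le C\theta m^{(A+1)/p}\,\Prob(\varepsilon_0>y)\le\tfrac12\Prob(\varepsilon_0>y).
\end{equation}

Condition on all the $\eta_t$ and fix $i\in[1,m]$. Let $t_0=i$, and let $t_1<t_2<\cdots$ be the positive times after $i$ at which $U_t>U_i-\theta$. Call $t_k$ a \emph{near miss} if it is finite, $U_{t_k}\le U_i+\theta$ and $\varepsilon_{t_k}\le y^*$. For $t>i$, the difference $U_t-U_i$ is $\varepsilon_t$ plus a function of earlier innovations. Apply eq.~\eqref{hazard} at each possible value $t$ of $t_k$, conditionally on the innovations before $t$, and sum over $t$. This shows that $t_k$ is a near miss with probability at most $1/2$, given the innovations up to $t_{k-1}$. Hence, outside an event of probability $m2^{-L}+m^{-A}$, there is no $i$ for which
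\begin{equation}\label{miss}
t_L\le m\quad\text{and}\quad U_{t_1},\dots,U_{t_L}\le U_i+\theta .
\end{equation}

Suppose that $L+1$ positive records of one kind, in some subinterval, have their values in a half-open interval of length $\theta$. No point between the first and the last of them is above the highest of them. The first of them is then an index $i$ satisfying eq.~\eqref{miss}. Thus an interval of length $a$ holds at most $L(1+a/\theta)$ such values, which proves (i).

With overwhelming probability, every $L$ consecutive times in $[1,m]$ include a positive one, and $|U_t-U_{t-1}|\le m^\delta$ throughout. The later neighbours of a node $j$ are left records of $[j+1,m]$, and all but the last are lower than $x_j$. At most $L$ of them are not positive. The positive ones lower than $x_j$ have their values between $U_{j'}$ and $U_j$, where $j'$ is the first positive time after $j$. This range has length at most $Lm^\delta$, so (i) bounds their number. Earlier neighbours are right records of $[1,j-1]$ and are treated in the same way. This proves (ii).

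Finally, for $(d-\frac12)_+<h<1$,
\[
\Var(Z_{t+n}-Z_t)\le C\int_0^\pi\min(1,n^2\lambda^2)\lambda^{-2d}\,d\lambda\le Cn^{2h}.
\]
By the Marcinkiewicz--Zygmund inequality, the $L^p$ norm of a linear form in the innovations is at most $C_p$ times its $L^2$ norm. A union bound now shows that the range of $U$ on $[1,m]$ is at most $m^{h+\delta}$ with overwhelming probability. Then $V_m\le L+m^\delta(1+m^{h+\delta})$. Since $V_m,D_m\le m$ always, the moment bound follows.
\end{proof}

\subsection{Dependence between blocks}

Divide time into blocks $((j-1)m,jm]$. Let $\mathcal F_j$ be generated by the $(\varepsilon_t,\eta_t)$ with $t\le jm$, and put $P_j=\E(\,\cdot\,|\mathcal F_j)-\E(\,\cdot\,|\mathcal F_{j-1})$. The next proof absorbs the influence of the past into a shift of the innovations, a device used for the mixing of linear processes in Refs.~\cite{Goro,PT}.

\begin{lemma}\label{blocks}
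Let $-1<d<1$ and $\kappa=\max(0,-d/2)$. Let $\xi_j$ be a bounded function $\Gamma$ of the pairs $(Y_t,\eta_t)$ in block $j$. Then
\[
\sum_{j\ge0}\|P_0\xi_j\|_2\le Cm^\kappa\|\xi_1\|_4,
\]
where $C$ depends on neither $m$ nor $\Gamma$.
\end{lemma}

\begin{proof}
By (A2), $|b_k|\le C(1+k)^{-\gamma}$ with $\gamma=\min(2-d,2)>1$. By Wiener's lemma, $1/\psi$ has summable coefficients. Hence the coefficients $c_k$ of $1/b(z)=(1-z)^{d-1}/\psi(z)$ satisfy $\sum_{k<m}|c_k|\le Cm^{1-d}$. The lower triangular $m\times m$ matrix $\mathsf B=(b_{t-u})$ has inverse $(c_{t-u})$, so $\|\mathsf B^{-1}\|\le Cm^{1-d}$.

Let $j\ge2$. The vector of the $Y_t$ in block $j$ equals $\mathsf B(e+a)$. Here $e$ is the vector of innovations of that block, and $\mathsf Ba$ is the contribution of all earlier innovations. For a fixed vector $a$, let $\alpha(a)$ and $\beta(a)^2$ be the first and second moments of $\Gamma(\mathsf B(e+a),\eta)$, and let $\rho_a$ be the density of $e+a$. The scores of the coordinates are independent and centred. Differentiating along the segment from $a$ to $a'$ therefore gives
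\[
\|\sqrt{\rho_a}-\sqrt{\rho_{a'}}\|_{L^2(\mathbb R^m)}\le\tfrac12\|\ell(\varepsilon_0)\|_2\,|a-a'|,
\]
with the Euclidean norm on the right. Factor $\rho_a-\rho_{a'}$ as a difference of squares and apply the Cauchy--Schwarz inequality to get
\begin{equation}\label{hell}
|\alpha(a)-\alpha(a')|\le C|a-a'|\,\big(\beta(a)+\beta(a')\big).
\end{equation}

Now let $a$ be the actual random vector. Obtain $a'$ from it by replacing the innovations of block $0$ with independent copies. Then $P_0\xi_j=\E\big(\alpha(a)-\alpha(a')\,|\,\mathcal F_0\big)$, and $\|\beta(a)\|_4=\|\beta(a')\|_4\le\|\xi_1\|_4$. Each of the $m$ coordinates of $\mathsf B(a-a')$ is a sum of $m$ independent centred terms, with coefficients at most $C((j-1)m)^{-\gamma}$. Consequently
\[
\big\||a-a'|\big\|_4\le Cm^{1-d}\cdot m\,((j-1)m)^{-\gamma}=C\Big(\frac{m^\kappa}{j-1}\Big)^\gamma .
\]
By eq.~\eqref{hell}, $\|P_0\xi_j\|_2\le C\|\xi_1\|_4\,(m^\kappa/(j-1))^\gamma$. We use this bound for $j>m^\kappa+1$, and $\|P_0\xi_j\|_2\le\|\xi_1\|_2$ for the other $j$.
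\end{proof}

We need two consequences of this summability, which is Hannan's condition \cite{Hannan}. Write $\xi_j-\E\xi_j=\sum_{i\ge0}P_{j-i}\xi_j$. For each $i$ the terms are martingale differences in $j$, so Doob's inequality gives
\begin{equation}\label{doob}
\Big\|\max_{n\le N}\Big|\sum_{j=1}^n(\xi_j-\E\xi_j)\Big|\Big\|_2\le2\sqrt N\sum_{i\ge0}\|P_0\xi_i\|_2\le C\sqrt N\,m^\kappa\|\xi_1\|_4 .
\end{equation}
Next fix $m$ and $\Gamma$, and truncate the sum over $i$. This shows that the partial sums stay within $o(\sqrt N)$, in the same norm, of the martingale with stationary ergodic differences $\sum_{i\ge0}P_j\xi_{j+i}$. By the martingale invariance principle \cite{Bill}, the normalized partial sums converge to a Brownian motion, and their covariances converge too. The same holds for vector-valued $\Gamma$.

\subsection{Fluctuations of all visibility statistics}

\begin{proof}[Proof of Theorem~\ref{clt}]
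The numbers $(d-\frac12)_+$ and $\kappa$ are both less than $1/2$, and at most one is nonzero. We may therefore take $h>(d-\frac12)_+$ so small that $\zeta=\frac12-h-\kappa>0$. Put $I_{k,j}=((j-1)2^k,j2^k]$, $\tau_{0,j}=F(I_{0,j})$ and
\[
\tau_{k,j}=F(I_{k,j})-F(I_{k-1,2j-1})-F(I_{k-1,2j}),\qquad k\ge1 .
\]
By eq.~\eqref{cut} and Lemma~\ref{records}, $\|\tau_{k,j}\|_4\le C2^{kh}$. Write
\begin{equation}\label{dyadic}
F(n)=\sum_{k\ge0}\ \sum_{1\le j\le n/2^k}\tau_{k,j}+e_n .
\end{equation}
The double sum telescopes to the sum of $F$ over the maximal dyadic intervals in $[1,n]$. Thus $e_n$ consists of at most $\log_2n$ cutting errors. Lemma~\ref{records}, used with a slightly smaller $h$, gives $\|\max_{n\le T}|e_n|\|_2=O(T^h)$.

Define $\mu=\sum_k2^{-k}\E\tau_{k,1}$. The expectation of the double sum differs from $\mu n$ by at most $C\sum_k\min(1,n2^{-k})2^{kh}=O(n^h)$. This proves the claim on the mean.

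Now centre every term of the double sum. By eq.~\eqref{doob} with $m=2^k$, the maximum over $n\le T$ of the contribution of level $k$ has $L^2$ norm at most
\[
C\sqrt{T/2^k}\;2^{k(\kappa+h)}=C\sqrt T\,2^{-k\zeta}.
\]
The levels above $K$ thus contribute at most $C\sqrt T\,2^{-K\zeta}$, for all $T$. The levels up to $K$ add up to $\sum_{j\le n/2^K}\big(F(I_{K,j})-\E F(I_{K,j})\big)$, with an error bounded in terms of $K$. For fixed $K$, this sum divided by $\sqrt T$ converges to a Brownian motion, and its covariance at $n=T$ converges to the covariance $\Sigma_K$ of that motion. The bound on the upper levels shows that $(v^{\top}\Sigma_Kv)^{1/2}$ is a Cauchy sequence for every $v$. Hence $\Sigma_K\to\Sigma$ and $\Cov F(T)/T\to\Sigma$. Letting first $T$ and then $K$ tend to infinity gives the weak convergence \cite[Theorem 3.2]{Bill}.
\end{proof}

\subsection{Fluctuations of individual motif counts}

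To use Theorem~\ref{clt} in a test, one must know that the variance is positive. Let $F=\sum_\pi a_\pi N_\pi$ involve motifs of size at most $s$. Given a finite series $y$, called the \emph{core}, form the padded series $\hat y$ by placing $s$ decreasing values before it and $s$ increasing values after it. We take the left pad above the core and the right pad above the left pad. We call $F$ \emph{trivial} if $F(\hat y)$ depends only on the length of $y$. This condition does not refer to any process.

\begin{theorem}\label{var}
Let $\sigma^2=\lim\Var F(T)/T$ for a fractional series with $-1<d<1$. Then $\sigma^2=0$ if and only if $F$ is trivial. For a trivial $F$, the density $\sum_\pi a_\pi\mu_\pi$ is the same for all regular series.
\end{theorem}

Thus a combination whose density distinguishes some pair of regular series has positive variance in every one of these models.

\begin{proof}
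Suppose that $F$ is trivial, and let $C_T$ be its value on padded cores of length $T$. Take $x_1,\dots,x_T$ as the core. A motif that meets both the core and a pad restricts to a shorter motif of the core, which starts at a left record or ends at a right record. If $Q_T$ counts these shorter motifs, single points included, then $|F(T)-C_T|\le C(1+Q_T)$.

For a fractional series, $Q_T\le CV_TD_T^s$, and Lemma~\ref{records} gives $\Var F(T)=o(T)$. For a regular series, the number of motifs of size less than $s$ starting at $0$ is integrable, and the probability that $x_0$ exceeds its $t$ predecessors tends to zero. Dominated convergence, and the same argument in reversed time, give $\E Q_T=o(T)$. So $\sum_\pi a_\pi\mu_\pi=\lim C_T/T$ does not depend on the series.

Suppose now that $F$ is not trivial. Exchanges of consecutive ranks connect all permutations. Hence there are cores $y$ and $y'$, differing by one such exchange, with $J=F(\hat y')-F(\hat y)\ne0$. Let $m$ be the length of $\hat y$. Let $i$ and $i'$ be the exchanged positions, where $i$ is the lower point in $\hat y$.

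The jump $J$ is unchanged when $\hat y$ occurs inside a longer series. Indeed, a core point is adjacent only to core points and to the two innermost pad points. Moving outwards, a path must then climb the pad one point at a time. So a motif of size at most $s$ that meets the core stays inside the padded window. Motifs that avoid the core do not depend on its values, as long as these stay below the pads.

We turn this jump into a lower bound of Cram\'er--Rao type. Define $w_t$ by
\[
\sum_{t\ge1}w_tz^t=\frac{(1-z)(z^i-z^{i'})}{b(z)} .
\]
The right side is a polynomial times $(1-z)^{1+d}/\psi(z)$, so $\sum_t|w_t|<\infty$. Replacing $\varepsilon$ by $\varepsilon+uw$ raises $U_i$ by $u$, lowers $U_{i'}$ by $u$, and changes no other $U_t$.

Choose a smooth, compactly supported function $\chi\ge0$ of $(U_t-U_1)_{2\le t\le m}$. We require that on its support all comparisons, except that of $i$ with $i'$, are strictly as in $\hat y$, and that it is positive at some point with $U_i=U_{i'}$. Put $\Phi=\chi\,\mathbf 1\{\eta_1,\dots,\eta_m>0\}$. Regard $F=F(T)$, with $T\ge m$, as a function of the innovations. For small $u>0$,
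\begin{equation}\label{jump}
\E\big[(F(\varepsilon+uw)-F(\varepsilon))\,\Phi\big]=J\,\E\big[\Phi\,\mathbf 1\{-2u<U_i-U_{i'}<0\}\big].
\end{equation}
On the left, change variables in $\varepsilon_1,\dots,\varepsilon_T$, so that the shift acts on $\Phi$ and on the densities. Since $F$ is bounded and $\rho'$ is integrable, we can differentiate at $u=0$. The derivative is $\E[FS]$, where
\[
S=-\partial_w\Phi-\Phi\sum_{t\ge1}w_t\,\ell(\varepsilon_t);
\]
the terms with $t>T$ contribute zero. The same computation with $1$ in place of $F$ gives $\E S=0$.

Given $\eta$ and the innovations up to time $1$, the vector $(U_t-U_1)_{2\le t\le m}$ has a positive continuous density. By Fatou's lemma, the derivative of the right side of eq.~\eqref{jump} is $Jc_0$ with $c_0>0$, and $c_0$ does not depend on $T$. By stationarity, the time translates $S_0=S,S_1,\dots,S_{T-m}$ all satisfy
\begin{equation}\label{cov}
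\Cov(F(T),S_t)=Jc_0 .
\end{equation}

It remains to bound the variance of their sum, using the projections $P_j$ for blocks of length one. For $j>m$ we have $P_jS=-w_j\Phi\,\ell(\varepsilon_j)$. For $j\le0$, the terms of $S$ with $t>m$ do not contribute to $P_jS$. Resampling $\varepsilon_j$ moves the argument of $\chi$ by $O((1+|j|)^{-\gamma})$ in $L^4$. As $\chi$ and its derivatives are Lipschitz, $\|P_jS\|_2\le C(1+|j|)^{-\gamma}$. Therefore $\sum_j\|P_jS\|_2<\infty$, and the argument for eq.~\eqref{doob} gives $\Var\sum_tS_t\le CT$. With eq.~\eqref{cov} and the Cauchy--Schwarz inequality,
\[
\Var F(T)\ge\frac{(T-m+1)^2J^2c_0^2}{CT},
\]
so $\sigma^2>0$.
\end{proof}

\begin{corollary}\label{triad}
The trivial combinations of triadic counts are spanned by $N_1$, $N_6$ and $N_3+N_5$. For a fractional series with $-1<d<1$, the triadic profile is asymptotically normal at the rate $\sqrt T$, with a covariance matrix of rank exactly three.
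\end{corollary}

\begin{proof}
In a padded series, each core point starts one increasing triad, ends one decreasing triad, and is the middle of one triad of type $(2,1,3)$ or $(3,1,2)$. No other triads of these types meet the core, so the three combinations are trivial.

Suppose that $a_2N_2+a_3N_3+a_4N_4$ is trivial. The cores $(1,2)$ and $(2,1)$ give equal $N_2$ and $N_4$ but different $N_3$, so $a_3=0$. Comparing the core $(1,2,3)$ with $(1,3,2)$ and with $(2,3,1)$ then gives $a_2=a_4=0$. By Theorem~\ref{var}, $\Sigma$ has rank three, and vectors in its range have first coordinate zero. The differential of the map from counts to frequencies has kernel spanned by $\mu$, and $\mu_1=\lim C_T/T=1$. The delta method therefore preserves the rank.
\end{proof}

\section{Motif fluctuations for fractional Gaussian noises and fractional Brownian motions}

\begin{theorem}\label{sharp}
Theorems~\ref{clt} and~\ref{var} apply to fractional Gaussian noise for every $H\in(0,1)$, and to fractional Brownian motion $x_t=B_H(t)$ for every $H<1/2$. For fractional Brownian motion with $H\ge1/2$, the conclusion of Theorem~\ref{clt} fails already for triadic motifs:
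\begin{itemize}
\item[(i)] if $H=1/2$, then $(N_6(T)-T)/\sqrt T$ converges in law to $-2\sqrt2\,|W|$, where $W$ is standard normal;
\item[(ii)] if $H>1/2$, then $\Var N_6(T)=T^{2H+o(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
The spectral density of fractional Gaussian noise is proportional to $|1-e^{i\lambda}|^{1-2H}q(\lambda)$, where
\[
q(\lambda)=|1-e^{i\lambda}|^{1+2H}\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-1-2H}.
\]
This function is positive, even, and smooth on the circle away from $0$. Near $0$ it equals $q_1+|\lambda|^{1+2H}q_2$ with $q_1,q_2$ smooth. So $\log q$ has an absolutely continuous derivative, and its Fourier coefficients $\hat l_k$ are $O(k^{-2})$. Sequences with this decay form a Banach algebra under convolution. Hence $\psi(z)=\exp\sum_{k\ge1}\hat l_kz^k$ satisfies (A2), and $|\psi(e^{i\lambda})|^2$ is proportional to $q$. The noise is thus a fractional series with $d=H-\frac12$, up to an additive random constant. The motion is one with $d=H+\frac12$. This proves the first sentence.

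Put $\Theta_T=T-N_6(T)$ and $A_T=\max_{1\le t\le T}x_t-x_1$, and let $R_T$ be the number of left records of $[1,T]$. Call the nearest earlier higher point the \emph{parent} of a point. Then $\Theta_T$ counts the left records and their children, since every other point ends exactly one decreasing triad. In particular, $R_T\le\Theta_T\le D_TR_T$.

For $H=1/2$, the records cut the walk into i.i.d.\ cycles. By the strong Markov property, the number of children of a record has the law of the number of children of the point $0$ in a two-sided walk. Its mean is $1$, because the increments are stationary and each point has exactly one parent. The mean rise between records is $1/\sqrt2$, as for every walk with symmetric continuous steps of variance one \cite[Sec.~XVIII.5]{Feller}. Hence $\Theta_T/R_T\to2$ and $A_T/R_T\to1/\sqrt2$ almost surely. Since $A_T/\sqrt T$ converges in law to $|W|$, we obtain (i).

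For $H>1/2$, fix a small $\delta>0$. The rise at a record is at most the last increment. Together with Lemma~\ref{records}, this gives, with overwhelming probability,
\[
T^{-\delta}A_T\le\Theta_T\le T^\delta(1+A_T).
\]
By self-similarity, $\E A_T\ge cT^H$ and $\E A_T^2\le CT^{2H}$. So $\E\Theta_T\ge cT^{H-\delta}$ and $\E\Theta_T^2\le CT^{2H+2\delta}$. Molchan's theorem \cite{Molchan} states that $\Prob(\sup_{[0,1]}B_H\le y)=y^{(1-H)/H+o(1)}$ as $y\downarrow0$. It implies $\Prob(A_T\le T^{H-3\delta})\ge T^{-3\delta}$ for large $T$. On this event, apart from a negligible part, $\Theta_T\le2T^{H-2\delta}\le\frac12\E\Theta_T$. Thus $\Var\Theta_T\ge cT^{2H-5\delta}$, which proves (ii).
\end{proof}

Counts of ordinal patterns of consecutive points remain asymptotically Gaussian for the random walk \cite{Betken2}. The breakdown at $d=1$ is therefore caused by the long edges of the HVG.

\section{Applications to statistical tests}

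The constants $\mu$ and $\Sigma$ are not explicit, but Student's statistic on a fixed number of blocks removes the need to know them \cite{IM}. Fix $q\ge2$, and take $q$ consecutive sub-series of length $n=\lfloor T/q\rfloor$. Given one number $\Delta_j$ from each, with sample mean $\bar\Delta$ and sample standard deviation $s_\Delta$, put
\[
\mathcal T=\sqrt q\,\bar\Delta/s_\Delta ,
\]
with $|\mathcal T|=\infty$ if $s_\Delta=0$.

Let $F$ be a nontrivial combination of motif counts, with values $F_1,\dots,F_q$ on the sub-series. For a fractional series with $-1<d<1$, the cutting errors are $o(\sqrt n)$ in $L^2$. By Theorems~\ref{clt} and~\ref{var}, the variables $(F_j-\mu n)/\sqrt n$ then converge jointly to independent centred normal variables with a common positive variance. For a regular series, $F_j/n\to\sum_\pi a_\pi\mu_\pi$ in probability for each $j$.

\subsection{Time irreversibility}

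\begin{corollary}
Let $\Delta_j$ be the value of $N_\pi-N_{\pi^*}$ on the $j$th sub-series. If this contrast is nontrivial, then $\mathcal T$ converges to Student's law with $q-1$ degrees of freedom for every fractional series with Gaussian innovations and $-1<d<1$. For every irreversible regular series, there is a $\pi$ whose contrast is nontrivial and for which $|\mathcal T|\to\infty$ in probability.
\end{corollary}

\begin{proof}
With Gaussian innovations, $(Z_{-t})_t$ has the law of $(Z_t)_t$. The ranks are then reversible, so $\mu=0$, and the first claim follows. For an irreversible regular series, Theorem~\ref{complete} gives a $\pi$ with $\mu_\pi\ne\mu_{\pi^*}$. This difference vanishes for white noise, so the contrast is nontrivial by Theorem~\ref{var}. Finally, $\bar\Delta/n$ has a nonzero limit while $s_\Delta/n\to0$.
\end{proof}

By Corollary~\ref{triad}, the triadic contrasts $N_2-N_4$ and $N_3-N_5$ are nontrivial, whereas $N_1-N_6$ is trivial.

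\subsection{Classification of time series}

\begin{corollary}
For two independent series, let $\Delta_j$ be the difference between the counts $N_\pi$ of their $j$th sub-series. If $N_\pi$ is nontrivial and both series follow the same fractional model with $-1<d<1$, possibly with different $g$, then $\mathcal T$ converges to Student's law with $q-1$ degrees of freedom. If both series are regular and their uniformized laws differ, then $|\mathcal T|\to\infty$ in probability for some nontrivial $N_\pi$.
\end{corollary}

\begin{proof}
In the first case the two means cancel. In the second, Theorem~\ref{complete} gives a type with different densities, and its count is nontrivial by Theorem~\ref{var}.
\end{proof}

\section{Conclusion}

Under (A1)--(A3), motif counts and the other visibility statistics have Gaussian fluctuations of order at most $\sqrt T$ throughout $-1<d<1$. This range includes all fractional Gaussian noises, $1/f$ noise and returns with long-memory volatility. The reason is that ranks ignore the slowly moving level of the series, while a cut affects only the neighbourhoods of records. At the random walk the number of records reaches $\sqrt T$, and the Gaussian law fails.

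For regular series, the motif profiles of all sizes retain the whole law except for the marginal distribution. Every contrast able to separate two such laws has positive variance in the fractional models above, so it can be tested without estimating the memory parameter. The motif size needed for detection depends on the alternative.

We have not identified the limit law for fractional Brownian motion with $H>1/2$. The monotone dependence of the limiting triadic profile on $H$, observed numerically in Ref.~\cite{XHZ}, also remains unproved.

\end{document}
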